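# An Exact Soundness Threshold for Complete Convex Multiple-Instance Formulations of Quasi-Polynomial Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much soundness a complete, convex formulation of multiple-instance (MI) classification must give up. Fix any rule relating bag labels to instance labels, with finitely many labels and bounded bag size. Consider linear classifiers in $\mathbb R^d$ that label every instance with margin $\gamma$. A formulation assigns each labeled bag a convex subset of a Hilbert space, independently of the other bags. Its complexity is the norm of its solutions.

We give an explicit constant $\epsilon^*$ of the rule with two properties, for every fixed $\delta>0$. (i) A semidefinite formulation of size and norm $(d/\gamma)^{O(\log(1/\gamma))}$ leaves at most a fraction $\epsilon^*+\delta$ of any feasible dataset unexplained by instance labels. (ii) For small $\gamma$ and $d\ge1/\gamma$, reaching $\epsilon^*-\delta$ requires norm $\exp(\exp(\Omega(\log^{1/5}(1/\gamma))))$. No complexity assumption is used.

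The constant is the error of arc consistency followed by independent rounding. It is $0$ for the standard MI assumption. It is $1/2$ for every "at least $t$ of $r$" rule with $1<t<r$, and for same/different labels on pairs.

## 1. Introduction

An assay shows whether a molecule binds to a target, but does not show which of its conformations is responsible. The MI framework models this by labeling a *bag* of instances positive when at least one instance is positive (Dietterich et al., 1997). Other applications call for other rules. A bag label may say that several instances are positive, give their number, or say that two instances share a class (Foulds & Frank, 2010; Saket, 2021). In each case, one would like a classifier of instances that explains the bag labels.

Many support vector machine (SVM) formulations and convex relaxations have been proposed for such data (Gärtner et al., 2002; Andrews et al., 2003; Joulin & Bach, 2012). Doran & Ray (2014) compare MI SVMs through three properties. A formulation is *complete* if it accepts every consistent hyperplane, *sound* if it accepts only consistent solutions, and *convex* if it is a convex program. They show that MI SVMs cannot have all three, and they study the trade-offs experimentally.

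Below, we keep completeness and convexity, allow the learned instance classifier to be nonlinear, and compute the loss in soundness for every rule. At quasi-polynomial norm, it is optimal to discard labels by arc consistency and then guess from the resulting lists. No kernel or convex lifting does better by a constant. This holds even for same/different labels on pairs, where the consistency of any given dataset is easy to check.

## 2. Soundness and Learnability of MI Hyperplanes

Let $A$ be a set of $k\ge2$ instance labels. A *rule* $\Gamma$ is a finite set of nonempty relations $R\subseteq A^m$ with $m\le r$. Each relation lists the instance labels allowed by one bag label. For the standard MI assumption, the relations are $\{0^m\}$ and its complement in $\{0,1\}^m$.

**Definition 1.** A *labeled bag* $\beta=(x_1,\dots,x_m;R)$ consists of distinct points of the unit ball of $\mathbb R^d$ and an $m$-ary $R\in\Gamma$. An instance classifier $g$ *explains* $\beta$ if $(g(x_1),\dots,g(x_m))\in R$.

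A *linear classifier* is a tuple $w=(w_a)_{a\in A}$ with $\|w_a\|\le1$. It gives $x$ the label $a$ with margin $\gamma$ if $\langle w_a-w_b,x\rangle\ge\gamma$ for all $b\ne a$. It is *$\gamma$-consistent* with $\beta$ if it labels every $x_i$ with margin $\gamma$ and explains $\beta$.

This is the stronger of the two notions of consistency considered by Doran & Ray.

**Definition 2.** A *convex formulation* assigns to each labeled bag $\beta$ a convex subset $C_\beta$ of a fixed Hilbert space. A finite dataset is *feasible* if its sets $C_\beta$ have a common point.

- The formulation is *complete with norm $M$* if each linear classifier $w$ has a point $\theta_w$, with $\|\theta_w\|\le M$, such that $C_\beta$ contains the unit ball about $\theta_w$ whenever $w$ is $\gamma$-consistent with $\beta$.
- It is *$\epsilon$-sound* if, for every feasible dataset, some instance classifier explains all but at most a fraction $\epsilon$ of the bags.

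Thus $C_\beta$ is the zero-slack region of $\beta$, and $1/M$ is the margin of the formulation. The definition covers SVMs with any bounded bag kernel. It also covers convex $1$-Lipschitz losses $\ell_\beta$ that vanish at $\theta_w$ on consistent bags: the sets $\{\theta:\ell_\beta(\delta\theta)\le\delta\}$ are complete with norm $M/\delta$.

**Definition 3.** A *pattern* is a tuple $\pi=(S_1,\dots,S_m;R)$ of nonempty sets $S_i\subseteq A$ and a relation $R\in\Gamma$, such that $R\cap\prod_iS_i$ projects onto every $S_i$. A *rounding* $p$ assigns a distribution $p_S$ on $A$ to each nonempty $S\subseteq A$. Let $\mathrm{err}(p,\pi)$ be the probability that independent labels $a_i\sim p_{S_i}$ violate $R$. Define
$$\epsilon^*=\max_\mu\min_p\ \mathbb E_{\pi\sim\mu}\,\mathrm{err}(p,\pi),$$
where $\mu$ ranges over distributions on the finitely many patterns.

Unspecified constants below depend only on $\Gamma$ and $\delta$.

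**Theorem 1.** *Fix a rule $\Gamma$ and $\delta>0$.*

*(i) For all $d$ and $\gamma\le1/2$, there is a complete, $(\epsilon^*+\delta)$-sound semidefinite formulation of size and norm $(d/\gamma)^{O(\log(1/\gamma))}$.*

*(ii) There is $c>0$ such that, for all sufficiently small $\gamma$ and all $d\ge1/\gamma$, every complete, $(\epsilon^*-\delta)$-sound convex formulation has norm at least $\exp(\exp(c\log^{1/5}(1/\gamma)))$.*

At $d=\lceil1/\gamma\rceil$, the bound in (ii) exceeds every quasi-polynomial. The formulation in (i) also generalizes to new bags.

**Theorem 2.** *Fix $\Gamma$ and $\delta>0$, and let $\gamma\le1/2$. Suppose labeled bags are drawn from any distribution on bags with which one linear classifier is $\gamma$-consistent. With probability $1-\delta$, one can learn a randomized instance classifier that explains a new bag with probability at least $1-\epsilon^*-\delta$. Training and evaluation take time $(d/\gamma)^{O(\log(1/\gamma))}$, times a polynomial in the bit length of the instances.*

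A rule has *tree duality*, meaning that arc consistency decides its constraint satisfaction problem (CSP), exactly when a deterministic rounding satisfies every pattern (Feder & Vardi, 1998, Theorem 21). If $\epsilon^*=0$, taking $\mu$ uniform gives a rounding with no error. Choosing one label from each support makes it deterministic. The converse is immediate, so we have:

**Corollary 1.** *A rule has complete, $\epsilon$-sound convex formulations of quasi-polynomial norm for every fixed $\epsilon>0$ if and only if it has tree duality.*

Previous work on generalized MI learning bounds sample complexity and reduces bag prediction to agnostic instance learning (Sabato & Tishby, 2012). For bounded bags with a margin, the method of Klivans & Servedio (2008) predicts bag labels in quasi-polynomial time, but supplies no instance classifier. For label proportions, Saket (2021; 2022) finds hyperplanes that explain a fraction $2/5$ of bags of size two and $1/12$ of bags of size three. His hardness results concern outputs built from a constant number of hyperplanes. Limits of kernels and convex reductions in supervised learning appear in Daniely et al. (2014), Bun et al. (2019) and Chornomaz et al. (2024).

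The form of Theorem 1 follows Raghavendra (2008), where one relaxation and one rounding are optimal for every CSP under the Unique Games Conjecture. Tree duality is also known to govern robust satisfaction by the basic linear program (Kun et al., 2012). Semidefinite programs with separate vectors for each instance handle the larger class of bounded-width rules, which includes same/different labels (Barto & Kozik, 2016). Theorem 1(ii) shows that this advantage is lost when one formulation of quasi-polynomial norm must serve the whole instance space.

## 3. Theoretical Analysis of a Semidefinite Formulation

We prove Theorems 1(i) and 2. Call a quantity *moderate* if it is at most $(d/\gamma)^{O(\log(1/\gamma))}$. All polynomials are in the coordinates of $w$. We write $\|f\|$ and $\|f\|_1$ for norms of coefficient vectors. Let $\mathcal U$ be the set of polynomials of the form $1+\sigma$, with $\sigma$ a sum of squares. This set is closed under sums and products.

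Put $L=\lceil rk/\delta\rceil$, $\eta_0=0$ and $\eta_{j+1}=2\eta+rk\eta_j$. Choose the rational constant $\eta>0$ so that $k\eta_L<1$.

**Soft labels.** We use the sign approximation of Newman (1964), in the manner of Beigel et al. (1995).

**Lemma 1.** *For each $x$ there are polynomials $q_a(x)\in\mathcal U$, of degree at most $\Delta=O(\log(1/\gamma))$ and moderate $\ell_1$ norm, with the following property. Let $Z(x)=\sum_aq_a(x)$. If all $\|w_b\|\le2$ and $w$ gives $x$ the label $a$ with margin $\gamma/2$, then $q_a(x)\ge(1-\frac{\eta}{2r})Z(x)$ at $w$.*

*Proof.* For an integer $\kappa\ge1$, let
$$s(t)=\prod_{j=-2}^{\lceil\log_2(2/\gamma)\rceil}(1+2^jt)^{2\kappa}.$$
For $t\ge0$ we have $s(t)\ge1$. For $t\in[\gamma/2,4]$, some $2^jt$ lies in $[1/2,1]$, so $s(t)\ge9^\kappa s(-t)$.

Write $s_{ab}=s(\langle w_a-w_b,x\rangle)$ and $Y=\prod_{\{a,b\}}(s_{ab}+s_{ba})\ge1$, where the product is over unordered pairs. Set
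$$q_a(x)=1+9^\kappa Y\prod_{b\ne a}\frac{s_{ab}}{s_{ab}+s_{ba}}.$$
The denominators cancel against $Y$, so $q_a(x)\in\mathcal U$. If $a$ wins with margin $\gamma/2$, then $q_a\ge9^\kappa2^{1-k}Y$, while $q_b\le2Y$ for $b\ne a$. A large constant $\kappa$ therefore suffices. The degree and norm bounds follow from the product form. ∎

**The program.** Put $e_0=0$, $e_{j+1}=rke_j+r\Delta$ and $D=ke_L$. As in Lasserre (2001), the variable $\theta$ is a linear functional on polynomials of degree at most $D$. Its coordinates are its values on the $N$ monomials, and $N$ is moderate. Define
$$\Psi_\beta=\eta\prod_iZ(x_i)-\sum_{b\notin R}\prod_iq_{b_i}(x_i).$$
The set $C_\beta$ is given by two linear matrix inequalities:
$$\theta(f^2)\ge\|f\|^2\quad(\deg f^2\le D),\qquad
\theta(\Psi_\beta f^2)\ge\|f\|^2\quad(\deg f^2\le D-r\Delta).\tag{1}$$

**Completeness.** Perturb each coordinate of $w$ independently and uniformly in $[-\rho,\rho]$, where $\rho=\gamma/(4\sqrt d)$. Let $\theta^*$ be expectation over the perturbed classifier. If $w$ is $\gamma$-consistent with $\beta$, every perturbation keeps margin $\gamma/2$. Lemma 1 and a union bound then give $\Psi_\beta\ge\frac\eta2\prod_iZ(x_i)\ge\frac\eta2$.

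Expand $f$ in the orthonormal product Legendre basis of the perturbation. Each basis polynomial of degree at most $D$ has $\ell_1$ norm at most $(10/\rho)^D$. Hence $\|f\|\le N(10/\rho)^D\,\theta^*(f^2)^{1/2}$.

A unit perturbation of $\theta$ changes $\theta(pf^2)$ by at most $N\|p\|_1\|f\|^2$. So a moderate multiple $\theta_w$ of $\theta^*$ satisfies (1), together with the unit ball about it. Since $\|\theta^*\|\le2^D\sqrt N$, the norm $M$ is moderate.

**Label lists.** Fix $\theta$ satisfying the first inequality of (1). For $\deg p\le e$, write $p\succeq_e0$ if $\theta(pf^2)\ge0$ whenever $\deg f^2\le D-e$. This relation is preserved by addition and by increasing $e$. If $\sigma$ is a sum of squares of degree at most $e'$, then $p\succeq_e0$ implies $\sigma p\succeq_{e+e'}0$.

A *$j$-certificate against $a$ at $x$* is a polynomial $U\in\mathcal U$ of degree at most $e_j-\Delta$ such that
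$$U\cdot\big(\eta_jZ(x)-q_a(x)\big)\succeq_{e_j}0.$$
It is *strict* if this remains true after subtracting $\eta$ from the left side. Let $S_j(x)$ be the set of labels with no $j$-certificate. A $j$-certificate is also a $(j+1)$-certificate, so $A=S_0(x)\supseteq\dots\supseteq S_L(x)$.

**Lemma 2.** *The list $S_L(x)$ is nonempty. If $\theta\in C_\beta$, $j<L$ and $a\in S_{j+1}(x_i)$, then some $b\in R\cap\prod_lS_j(x_l)$ has $b_i=a$.*

*Proof.* Suppose every label $a$ has an $L$-certificate $U_a$, and let $V=\prod_aU_a$. Multiplying the certificate inequalities by $V/U_a$ and adding gives $(k\eta_L-1)\,\theta(VZ(x))\ge0$. But $VZ(x)\in\mathcal U$, so $\theta(VZ(x))\ge1$. This contradicts $k\eta_L<1$.

For the second claim, suppose there is no such $b$. Let $E=\{(l,c):c\notin S_j(x_l)\}$, so that $|E|\le rk$. Let $V$ be the product of one $j$-certificate for each member of $E$, and put $Z_{-l}=\prod_{l'\ne l}Z(x_{l'})$. Then
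$$Z_{-i}\big((\eta+|E|\eta_j)Z(x_i)-q_a(x_i)\big)=\Psi_\beta+\sum_{(l,c)\in E}Z_{-l}\big(\eta_jZ(x_l)-q_c(x_l)\big)+\sigma,$$
where
$$\sigma=\sum_{b\in A^m}\big(\mathbf 1[b\notin R]+|\{l:(l,b_l)\in E\}|-\mathbf 1[b_i=a]\big)\prod_lq_{b_l}(x_l).$$
By assumption every coefficient in $\sigma$ is nonnegative, so $\sigma$ is a sum of squares. After multiplication by $V$, every term on the right is $\succeq_{e_{j+1}}0$. Since $\eta_{j+1}\ge2\eta+|E|\eta_j$, the polynomial $VZ_{-i}$ is a strict $(j+1)$-certificate against $a$ at $x_i$. This is a contradiction. ∎

**Soundness.** By the minimax theorem, some finitely supported distribution over roundings has expected error at most $\epsilon^*$ on every pattern. Draw $p$ from it, and draw $J$ uniformly from $\{0,\dots,L-1\}$. Label each instance $x$ independently from $p_{S_J(x)}$.

Let $\theta\in C_\beta$. Each list shrinks fewer than $k$ times. So, except with probability $rk/L\le\delta$, we have $S_J(x_i)=S_{J+1}(x_i)$ for all $i$. In that case Lemma 2 says that these lists form a pattern with $R$. Hence $\beta$ is unexplained with probability at most $\epsilon^*+\delta$. Averaging over a feasible dataset proves Theorem 1(i). ∎

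**Training.** Start from $\theta=0$ and test (1) on each new bag. If it fails for $f$ with multiplier $p\in\{1,\Psi_\beta\}$, add the coefficient vector $v$ of $pf^2/\|f\|^2$ to $\theta$. Here $\langle\theta,v\rangle<1$, $\langle\theta_w,v\rangle\ge1$, and $\|v\|$ is moderate.

The perceptron argument bounds the number of updates by $T=M^2(2+\max\|v\|^2)$. Thus $T$ and $\|\theta\|$ are moderate. Rounding each $v$ to a fixed grid of inverse-moderate spacing affects only constants and controls the bit lengths. Stop when $\theta$ survives $\lceil\delta^{-1}\ln((T+1)/\delta)\rceil$ consecutive bags. With probability $1-\delta$, the result satisfies $\Pr_\beta[\theta\notin C_\beta]\le\delta$.

**Evaluation.** Lemma 2 requires only that removed labels have certificates, and that the strict certificates built in its proof cause removal. We can compute nested lists with these two properties.

Write a certificate as $U=1+\sigma$, where $\sigma$ has Gram matrix $X\succeq0$. By (1), $\operatorname{tr}X\le\theta(U)\le\|\theta\|\|U\|_1$. Conversely, $\|U\|_1\le1+N\operatorname{tr}X$. So if the $j$-certificates have trace at most $T_j$, the ones built from them have trace at most
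$$T_{j+1}=\|\theta\|(1+NT_j)^{rk}\,z^r,$$
where $T_0=0$ and $z$ is a moderate bound on all $\|Z(x)\|_1$. As $L$ is constant, every $T_j$ is moderate.

At step $j$, consider the quadratic form $f\mapsto\theta\big(U(\eta_jZ(x)-q_a(x))f^2\big)$. Maximize its least eigenvalue over $X\succeq0$ with $\operatorname{tr}X\le T_j$. The ellipsoid method does this to accuracy $\eta/4$ in the stated time. Remove $a$ if the computed value is at least $\eta/2$. A removed label then has a certificate, and a strict certificate within the trace bound forces removal.

Finally, approximate the constantly many sampling probabilities by dyadic rationals and rescale $\delta$. This proves Theorem 2. ∎

## 4. Theoretical Analysis of Arbitrary Convex Formulations

We prove Theorem 1(ii) by building a dataset that cannot be explained well, together with a distribution over linear classifiers. For each bag, this distribution has the same low-degree moments as one that is almost always consistent with the bag.

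The distribution comes from a game in which violated constraints are repaired one at a time. Each repair may use only a short description of the constraint, and labels may be overwritten only a few times. We meet both restrictions by gathering a longer description along each chain of repairs.

Fix a small $\delta>0$ and a large integer $K$, and put $h=\lceil\log_2(rK)\rceil+1$.

**A tower of constraint systems.** A *system* consists of variables and of constraints, each applying a relation of $\Gamma$ to a tuple of variables. Degrees, distances and cycles refer to its bipartite incidence multigraph.

**Lemma 3.** *There are systems $G_0,\dots,G_K$, with projections $G_{\lambda+1}\to G_\lambda$ preserving relations and positions, such that:*

*(a) Each variable has a type $S\subseteq A$, and each constraint forms a pattern with the types of its variables.*

*(b) $G_0$ has fewer than $2^k$ variables and has $K^3$ constraints. All degrees are at most $rK^3$. Each node has at most $n=\exp(O(\log^2K))$ preimages in the next system.*

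*(c) For $\lambda\ge1$, $G_\lambda$ has no cycle of length at most $g\lambda$, where $g=9(h+1)$.*

*(d) Every labeling of $G_K$ violates at least a fraction $\epsilon^*-4\delta$ of its constraints.*

*Proof.* The variables of $G_0$ are the nonempty subsets of $A$. Its $K^3$ constraints are patterns, in proportions approximating an optimal $\mu$ in Definition 3. Put
$$n=\lceil4(gK)^2(2rK^3)^g/\delta\rceil.$$
Let $G_{\lambda+1}$ be a random $n$-lift of $G_\lambda$ (Amit & Linial, 2002). That is, each node is replaced by $n$ copies, and each edge by an independent uniform matching. This gives (a) and (b).

A *fractional labeling* gives each variable a distribution on $A$. Its error is the expected fraction of violated constraints when a label is drawn independently for every position. On $G_0$, every fractional labeling has error at least $\epsilon^*-\delta$.

Fix $G_\lambda$ and a fractional labeling of $G_{\lambda+1}$. Its expected error over the lift equals the error on $G_\lambda$ of its average over copies. Transposing two entries of a matching changes the error by at most $2/(K^3n^{\lambda+1})$. Expose the matchings one entry at a time. By Azuma's inequality, a deviation of $\delta/(2K)$ has probability $\exp(-\Omega(Kn^{\lambda+1}))$.

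A net of $\exp(O(n^{\lambda+1}\log K))$ fractional labelings approximates all errors within $\delta/(2K)$. So, with probability $1-o(1)$, the least error falls by at most $\delta/K$ in each lift. It is then at least $\epsilon^*-2\delta$ on $G_K$.

We count short cycles as in Broder & Shamir (1987). Lift a fixed non-backtracking walk of length $\ell\le gK$ from a fixed start, exposing edges as they are needed. Until a node repeats, each step is uniform among at least $n-\ell$ copies. The lifted walk therefore closes with probability at most $2\ell^2/n$.

A cycle through a given node of $G_\lambda$ projects to a non-backtracking walk in $G_0$ that closes in all $\lambda$ lifts. Hence the node lies on a cycle of length at most $g\lambda$ with probability at most
$$(2rK^3)^{g\lambda}\big(2(gK)^2/n\big)^\lambda\le(\delta/2)^\lambda.$$
For each $\lambda\ge1$, delete all constraints on such cycles, together with their preimages. With probability at least $1/2$, this deletes at most a fraction $2\delta$ of the constraints of $G_K$. Some outcome thus satisfies (c) and (d). ∎

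**The repair game.** A *site of level $\lambda$* is a variable of $G_\lambda$, for $1\le\lambda\le K$. It *covers* the variables of $G_K$ that project to it. A *record* consists of a site, a label, and one of $(h+1)^3$ priorities.

A collection of records *settles* a constraint $e$ of $G_K$ if each variable of $e$ is covered, the highest-priority records covering it agree on its label, and these labels satisfy $e$.

The game starts with no records and lasts $K$ rounds. In each round, an adversary names a constraint $e$ of $G_K$. We send a message and add records. The records added must be determined by the messages sent so far, and no record is ever erased.

**Lemma 4.** *There is a deterministic strategy that settles the named constraint in each round and adds at most $rK$ records per round. After any history, it has at most $P=\exp(O(\log^2K))$ possible messages.*

*Proof.* Priorities are triples (stage, tier, color) in $\{0,\dots,h\}^3$, ordered lexicographically. A record of level $\lambda$ has stage $i=\lfloor\log_2\lambda\rfloor$. Its *location* is the projection of its site to $G_{2^i}$. Put $\rho_i=4\cdot2^i$.

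Records are grouped into *clusters* of equal priority. A cluster of stage $i$ has a center variable in $G_{2^i}$. By (c), the ball of radius $(h+1)\rho_i$ about the center is a tree. By (a), we can label this tree outward from the center so that all its constraints hold. Fix such a labeling. Every record of the cluster takes the label of its location.

A record is *live* until it is *superseded* by a designated new record with the same site and a higher priority. Round $t$ has two steps.

*Rebuilding.* This step follows the schedule of Bentley & Saxe (1980). Let $2^{j-1}$ be the largest power of two dividing $t$. In each stage $i$, supersede every live record of tier below $j$ by one of tier $j$.

Cluster the new records by ball growing (Awerbuch & Peleg, 1990). Take the location of an available record as a center. Choose the least $u\ge0$ such that radius $(u+1)\rho_i$ contains at most twice as many available records as radius $u\rho_i$. Make the inner records a cluster of the current color, and postpone those in the shell. When no records are available, repeat on the postponed ones with a new color.

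There are at most $rK$ live records, so $u\le h$. Each color takes at least half of the remaining records, so $h$ colors suffice. Distinct clusters of one color are more than $\rho_i$ apart.

*Repair.* Among the records covering a variable of $e$, choose one, $s$, of highest priority. Let $\lambda$ be its level, with $\lambda=0$ if there is no such record. The message consists of $s$ and the projection $e'$ of $e$ to $G_{\lambda+1}$. Add a record for each variable of $e'$, as follows.

- If $\lambda+1=2^i$ for some $i$, these records form a new cluster of priority $(i,0,0)$, centered at a variable of $e'$.
- Otherwise, they join the cluster of $s$.

Levels are at most $t$ in round $t$, and the number of live records grows by at most $r$ per round. By (b), there are at most $P=(rK+1)\,rK^3n$ messages.

It remains to show that $e$ is settled. In the first case, the new records have a higher stage than all earlier records covering a variable of $e$. Their labels satisfy $e'$, so they settle $e$.

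For the second case, call the records present when a cluster is created its *founders*. Each joining step moves the location by at most $2$ and raises the level by one. Levels in stage $i$ lie in $[2^i,2^{i+1})$, so every record is within distance $2(2^i-1)$ of a founder.

Tier $0$ is emptied of live records in every round. Between two rebuildings of tier $j\ge1$, there is one of a higher tier, which empties tier $j$. Distinct live clusters of equal priority therefore come from the same rebuilding. Their records are more than $\rho_i-4(2^i-1)=4$ apart.

Now consider the records with the priority of $s$ that cover variables of $e$. They are live, because that priority is maximal. Their locations are within distance $2$ of the location of $s$, so they belong to its cluster. The projection of $e$ is within distance $h\rho_i+2\cdot2^i$ of the center, so the cluster's labeling satisfies it. ∎

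**Matching moments.** Number the priorities $1,\dots,(h+1)^3$. Put
$$H=8(K+1)P,\qquad \tau_j=1+j^2H\quad(0\le j\le K),\qquad B=2rK^2\tau_K,\qquad W=B^{(h+1)^3+1}.$$
Then $\log W=O(\log^5K)$.

Form a tree of depth $K$ whose root is the empty history. A node has one child for each possible message and each $\tau_j$. Each node carries a vector $c$ indexed by pairs (site, label), with $c=0$ at the root. On passing to a child, each new record of priority $u$ adds $\tau_jB^u$ to its coordinate. Thus $\|c\|_1\le W$ at every node.

The *score* of a label $a$ at a variable $v$ of $G_K$ is the sum of $c_{s,a}$ over the $K$ sites $s$ covering $v$. Call a node *good for $e$* if every variable of $e$ has a label whose score leads by at least $1$, and these labels satisfy $e$.

All records of priority below $u$ together contribute at most $rK^2\tau_KB^{u-1}=B^u/2$. Hence a node whose records settle $e$ is good for $e$.

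**Lemma 5.** *There is a distribution $\nu$ on the nodes with the following property. For each constraint $e$ of $G_K$, some distribution $\nu_e$ agrees with $\nu$ on all polynomials in $c$ of degree at most $K$, and is good for $e$ with probability at least $1-2^{-K}$.*

*Proof.* Give the root weight $1$, and let the children of each node share half of its weight equally. Normalize to obtain $\nu$. The leaves have total mass at most $2^{-K}$.

We interpolate at squares, as in Špalek (2008). Every univariate $f$ of degree at most $K$ satisfies
$$f(0)=\sum_{j=0}^K\alpha_jf(\tau_j),\qquad\alpha_j=\prod_{0\le i\le K,\ i\ne j}\frac{i^2+1/H}{i^2-j^2}.$$
Clearly $\alpha_0>0$. For $j\ge1$ we have $\prod_{i\ne j}|i^2-j^2|=(K-j)!(K+j)!/2$, and so
$$|\alpha_j|\le\frac{2e^{2/H}}{Hj^2}\cdot\frac{K!^2}{(K-j)!(K+j)!}\le\frac4H.$$

Let $\omega$ be an internal node that is not good for $e$. The message answering $e$ at $\omega$ gives $K+1$ children. They are all good for $e$, and their vectors are $c(\omega)+\tau_j\xi$ for a single $\xi$. Remove the mass of $\omega$, and add $\alpha_j\nu(\omega)$ to the $j$th of these children. This preserves all moments of degree at most $K$.

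Each such child already has mass at least $\nu(\omega)/(2(K+1)P)=4\nu(\omega)/H$, and only its parent alters that mass. So doing this for every such $\omega$ leaves all masses nonnegative. In the result, only leaves can have positive mass without being good for $e$. ∎

**From moments to convex sets.** We use the pattern matrix method (Sherstov, 2011) to show that any formulation of small norm behaves like a low-degree polynomial. Suppose a convex formulation is complete with norm $M\le2^{K/4}$, for the dimension and margin constructed below.

Put $\zeta=1/(8KW)$ and $Q=K^2/\zeta^2$. There are $\exp(O(K\log^2K))$ sites. By Hoeffding's inequality, we can choose vectors $\chi_s\in\{\pm1\}^Q$ with $|\langle\chi_s,\chi_{s'}\rangle|\le\zeta Q$ for distinct sites. For a variable $v$ of $G_K$, let $y_v$ be the average of $\chi_s$ over the sites covering $v$. The vectors $y_v$ are distinct.

Given $c$, draw $z\in\{\pm1\}^{A\times[Q]}$ with independent entries and $\mathbb Ez_a=\sum_sc_{s,a}\chi_s/W$. For each $v$ and $a$, except with probability $2e^{-K^2/2}$,
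$$\left|\frac{\langle z_a,y_v\rangle}Q-\frac{\mathrm{score}(v,a)}{KW}\right|\le2\zeta.\tag{2}$$

We work in dimension $2kQ$, with coordinates $(a,j,b)\in A\times[Q]\times\{0,1\}$. For a sign vector $u$ on these coordinates, let $w(u)_a$ be its restriction to block $a$, divided by $\sqrt{2Q}$.

Choose uniformly a selector $\phi\in\{0,1\}^{A\times[Q]}$ and a mask $\sigma\in\{\pm1\}^{A\times[Q]}$. The instance $x_v$ has entry $\sigma_{aj}y_{vj}/\sqrt{kQ}$ at $(a,j,\phi_{aj})$ and is zero elsewhere. Each constraint $e$ of $G_K$ becomes a bag $\beta_e$, whose instances are distinct by (c).

Given $z$, draw $u$ uniformly subject to $u_{a,j,\phi_{aj}}=\sigma_{aj}z_{aj}$. Then
$$\langle w(u)_a,x_v\rangle=\frac{\langle z_a,y_v\rangle}{Q\sqrt{2k}}.$$
Put $\gamma_K=4\zeta/\sqrt{2k}$. If $c\sim\nu_e$, then (2) and Lemma 5 show that $w(u)$ is $\gamma_K$-consistent with $\beta_e$, except with probability $2^{1-K}$.

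Let $F(z)=\mathbb E[\theta_{w(u)}\mid z]$. Write $\hat\theta$ for the Fourier coefficients of $u\mapsto\theta_{w(u)}$, and $\phi(S)$ for the coordinates selected from $S\subseteq A\times[Q]$. Then
$$F(z)=\sum_S\hat\theta(\phi(S))\,\sigma^Sz^S.$$
Let $F_{>K}$ be the part with $|S|>K$. A fixed set of $t$ coordinates is selected with probability at most $2^{-t}$. Orthogonality in $\sigma$ and Parseval's identity therefore give, for each fixed $z$,
$$\mathbb E_{\phi,\sigma}\|F_{>K}(z)\|^2\le2^{-K}M^2.\tag{3}$$

Let $\bar\theta$ and $\theta_e$ be the means of $F(z)$ under $c\sim\nu$ and $c\sim\nu_e$. Neither distribution of $z$ depends on $(\phi,\sigma)$. Since $\mathbb E[z^S\mid c]$ is a polynomial of degree at most $|S|$ in $c$, Lemma 5 shows that the terms with $|S|\le K$ cancel in $\bar\theta-\theta_e$. By (3), $\mathbb E\|\bar\theta-\theta_e\|\le2^{1-K/2}M$.

Let $\theta_e'$ be the mean of $\theta_{w(u)}$ under $\nu_e$, conditioned on $\gamma_K$-consistency with $\beta_e$. Then $\|\theta_e-\theta_e'\|\le2^{2-K}M$. By completeness and convexity, $C_{\beta_e}$ contains the unit ball about $\theta'_e$. For large $K$, Markov's inequality gives
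$$\Pr_{\phi,\sigma}[\bar\theta\notin C_{\beta_e}]\le(2^{1-K/2}+2^{2-K})M\le\delta.$$

So for some $(\phi,\sigma)$, the single point $\bar\theta$ lies in $C_{\beta_e}$ for at least a fraction $1-\delta$ of the constraints. These bags form a feasible dataset. By (d), every instance classifier leaves at least a fraction $\epsilon^*-5\delta$ of them unexplained. The formulation is therefore not $(\epsilon^*-6\delta)$-sound.

Both $2kQ$ and $1/\gamma_K$ are $\exp(O(\log^5K))$. Given a small $\gamma$, we can thus take $K=\exp(\Omega(\log^{1/5}(1/\gamma)))$ with $\gamma_K\ge\gamma$ and $2kQ\le1/\gamma\le d$. Padding with zero coordinates and rescaling $\delta$ proves Theorem 1(ii). ∎

## 5. Evaluation of Common Rules

Table 1 gives the threshold for several rules with binary instance labels.

*Table 1. Optimal unsoundness of complete convex formulations of quasi-polynomial norm.*

| Bag label | $\epsilon^*$ |
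|---|---|
| At least one instance is positive | $0$ |
| At least $t$ of $r$ are positive, $1<t<r$ | $1/2$ |
| Parity of $r\ge2$ labels (same/different for $r=2$) | $1/2$ |
| Number of positives, $r=2$ | $1/2$ |
| Number of positives, $r=3$ | $5/8$ |
| Number of positives, any $r\ge2$ | between $1-\frac1{r-1}$ and $1-\frac1{r+1}$ |

**Effect of Closure under Maximum.** If every relation is closed under coordinatewise maximum, the rounding $S\mapsto\max S$ satisfies every pattern. So $\epsilon^*=0$ for the standard MI assumption. This remains true after adding instance labels, must-link constraints and implications between instances.

**Effect of Ambiguous Bag Labels.** Call a relation *ambiguous* if it permits every label in every position. Then $(A,\dots,A;R)$ is a pattern. If $\Gamma$ has $s$ disjoint ambiguous relations of equal arity, the uniform distribution on these patterns gives $\epsilon^*\ge1-1/s$.

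A nonempty symmetric Boolean relation is ambiguous unless it is $\{0^r\}$ or $\{1^r\}$. Hence every symmetric Boolean rule with exactly two bag labels, other than OR and AND, has $\epsilon^*\ge1/2$. For thresholds, a random constant labeling attains $1/2$. For parity, uniform labels from the lists do so.

**Effect of Counts.** Apart from singleton lists, a pattern for the count rule has either no full lists, or $m\ge2$ full lists that must receive exactly $j$ positives, with $0<j<m$. Respect the singletons, and label full lists positive with probability $p$.

Drawing $p$ uniformly from $[0,1]$ succeeds with probability $1/(m+1)\ge1/(r+1)$. The $r-1$ ambiguous counts give the other general bound. For $r=2$ and $r=3$, the average success over the patterns with only full lists is $2p(1-p)$ and $\frac32p(1-p)$, respectively. These are at most $1/2$ and $3/8$, and $p=1/2$ achieves at least these values on every pattern.

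## 6. Conclusion

We have identified, for every fixed bag rule, the soundness attainable by complete convex formulations of quasi-polynomial norm. Under the standard MI assumption, the loss can be made smaller than any constant. Under its threshold generalizations, no such formulation improves on a coin flip by a constant in the worst case.

The lower bound concerns norm, and it applies to constraints assigned to each bag separately. It is not a hardness result for arbitrary learners, or for programs whose features adapt to the data. We leave open whether such methods can beat $\epsilon^*$ in quasi-polynomial time, and whether the norm bound can be raised to $\exp(\gamma^{-\Omega(1)})$.

## References

Amit, A. and Linial, N. Random graph coverings I. *Combinatorica*, 22, 2002.

Andrews, S., Tsochantaridis, I., and Hofmann, T. Support vector machines for multiple-instance learning. In *NIPS*, 2003.

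Awerbuch, B. and Peleg, D. Sparse partitions. In *FOCS*, 1990.

Barto, L. and Kozik, M. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.*, 45, 2016.

Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. *J. Comput. Syst. Sci.*, 50, 1995.

Bentley, J. and Saxe, J. Decomposable searching problems I. *J. Algorithms*, 1, 1980.

Broder, A. and Shamir, E. On the second eigenvalue of random regular graphs. In *FOCS*, 1987.

Bun, M., Mande, N., and Thaler, J. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

Chornomaz, B., Moran, S., and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

Daniely, A., Linial, N., and Shalev-Shwartz, S. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

Dietterich, T., Lathrop, R., and Lozano-Pérez, T. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

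Doran, G. and Ray, S. A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, 97, 2014. We follow the preliminary conference version.

Feder, T. and Vardi, M. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 28, 1998.

Foulds, J. and Frank, E. A review of multi-instance learning assumptions. *Knowledge Engineering Review*, 25, 2010.

Gärtner, T., Flach, P., Kowalczyk, A., and Smola, A. Multi-instance kernels. In *ICML*, 2002.

Joulin, A. and Bach, F. A convex relaxation for weakly supervised classifiers. In *ICML*, 2012.

Klivans, A. and Servedio, R. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*, 74, 2008.

Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y., and Zhou, Y. Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*, 2012.

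Lasserre, J. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11, 2001.

Newman, D. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

Saket, R. Learnability of linear thresholds from label proportions. In *NeurIPS*, 2021.

Saket, R. Algorithms and hardness for learning linear thresholds from label proportions. In *NeurIPS*, 2022.

Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.
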